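\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Eff}{\mathrm{Eff}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\title{$D$-Optimal Minimally Supported Designs\\ for Binary Response on the Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent\textit{Abstract:}
\citet{RS23} built designs with $k+1$ points on two orbits of the $k$-dimensional ball. They asked whether other $(k+1)$-point designs can be better, and whether the efficiency has a lower bound. We answer both questions for a class of intensity functions that contains the logit and probit models. Every best $(k+1)$-point design consists of two orthogonal regular simplices and one further point. The sizes of the simplices are found by rounding down the optimal orbit weights. For logit and probit link, and in every dimension $k\ge2$, there are parameters for which the further point needs a third orbit. The $D$-efficiency is always at least $\gamma_k^{1/(k+1)}$, where $\gamma_k$ is explicit and increases from $16/27$ to $3/4$. For each $k$ this bound is sharp in the class considered.

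\medskip
\noindent\textit{Key words and phrases:} Binary response, $D$-efficiency, $k$-dimensional ball, regular simplex, saturated design.
\end{quotation}

\section{Introduction}

Locally $D$-optimal designs for binary response with one covariate go back to \citet{FTW92} and \citet{BDZ06}, among others. For $k$ covariates ranging over a ball, \citet{RS19b,RS19a} showed that an optimal generalized design lives on two parallel orbits of the boundary sphere. The weights of these orbits are real numbers, so the design can usually not be run with $k+1$ observations, the smallest possible number.

\citet{RS23} therefore placed a regular simplex on each orbit, in orthogonal subspaces. They proved that nothing is lost if the weights are multiples of $1/(k+1)$. For other weights they reported high efficiencies in numerical examples. They left open whether it pays to give up the restriction to two orbits, and they asked for a lower efficiency bound. Results for arbitrary regression models guarantee an efficiency of about $1/e$ for minimally supported designs, see \citet{SX18}; greedy constructions are analysed by \citet{HR19}.

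Here we optimize over all designs with $k+1$ points. After describing the model and the earlier results, we determine the form of the optimal designs in Section~\ref{sec:main}. Section~\ref{sec:three} shows that two orbits are not always enough, and Section~\ref{sec:eff} gives the sharp efficiency bound. All proofs are in Appendix~\ref{app:proofs}.

\section{General Model Description}

Let $k\ge2$ and $p=k+1$. The design region is the unit ball $\mathbb B_k$, and $\bs f(\bs x)=(1,x_1,\dots,x_k)^\top$. A generalized design $\xi$ is a probability measure on $\mathbb B_k$. With the intensity function $\lambda$, its information matrix is
\[
\bs M(\xi,\bs\beta)=\int\lambda\bigl(\bs f(\bs x)^\top\bs\beta\bigr)\,\bs f(\bs x)\bs f(\bs x)^\top\,\xi(\mathrm d\bs x).
\]
A (locally) $D$-optimal design $\xi^*$ maximizes the determinant of this matrix. After a rotation we have $\bs\beta=(\beta_0,\beta_1,0,\dots,0)^\top$ with $\beta_1\ge0$. For $\beta_1=0$ an inscribed regular simplex is optimal, so we assume $\beta_1>0$.

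We write $\bs x=(t,\bs y)$ with $t=x_1$ and call $t$ the \emph{level} of $\bs x$. Put
\[
q(t)=\lambda(\beta_0+\beta_1t),\qquad u=1/q,\qquad \rho(t)=1-t^2 .
\]
The \emph{orbit} at level $t$ is the set of points with $|\bs y|^2=\rho(t)$. For $t=\pm1$ it is a \emph{pole}.

A \emph{saturated} design gives weight $1/p$ to each of $p$ points $\bs x_i=(t_i,\bs y_i)$. On $p$ points unequal weights only lower the determinant. If $\bs F$ has the rows $\bs f(\bs x_i)^\top$, then
\[
J:=\det\bigl(p\,\bs M(\xi,\bs\beta)\bigr)=(\det\bs F)^2\prod_{i=1}^pq(t_i).
\]
An \emph{optimal saturated design} maximizes $J$ on $\mathbb B_k^{\,p}$. We denote its $D$-efficiency by
\[
\Eff=\bigl(\max J\,/\det(p\,\bs M(\xi^*,\bs\beta))\bigr)^{1/p}.
\]
Designs which differ by an orthogonal transformation of $\bs y$ are identified.

\section{Prior Results}

We recall four of the conditions used by \citet{RS23}.
\begin{itemize}
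\item[(A1)] $\lambda>0$ and $\lambda\in C^2(\mathbb R)$.
\item[(A2$'$)] $\lambda$ is unimodal.
\item[(A3$'$)] $(1/\lambda)''$ is injective on each side of some threshold.
\item[(A5)] $1/(z^2\lambda(z))\to\infty$ as $z\to\infty$.
\end{itemize}
Under these conditions there is an optimal design which is uniform on each of two orbits at levels $x_{11}^*>x_{12}^*$, with weights $w_1$ and $1-w_1$ \citep{RS19a}. We set
\[
s=(k+1)\,w_1 ,
\]
the ideal number of points on the upper orbit.

For $n\in\{1,\dots,k\}$ and $a>c$ let $\xi(n;a,c)$ be the two-orbit design of \citet{RS23}. It consists of a regular simplex with $n$ vertices on the orbit at $a$ and one with $p-n$ vertices on the orbit at $c$. Both are centred on the $t$-axis and their directions are orthogonal. A simplex with one vertex is the point on the axis. By Lemma~4 of that paper, $\xi(s;x_{11}^*,x_{12}^*)$ is $D$-optimal if $s$ is an integer.

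For real $\sigma\in[1,k]$ and $-1\le c\le a\le1$ define
\begin{equation}\label{eq:T}
\begin{split}
T(\sigma,a,c)&=2\log(a-c)+\tau(\sigma,a)+\tau(p-\sigma,c),\\
\tau(\sigma,t)&=\sigma\log\bigl(\sigma q(t)\bigr)+(\sigma-1)\log\frac{\rho(t)}{\sigma-1}.
\end{split}
\end{equation}
Throughout, a logarithm with coefficient zero counts as zero. The design $\xi(n;a,c)$ has $\log J=T(n,a,c)$; the short calculation is at the beginning of Appendix~\ref{app:proofs}.

\section{Optimal Minimally Supported Designs}\label{sec:main}

From now on we assume only the following condition.
\begin{itemize}
\item[(B)] $u$ is positive and twice continuously differentiable on $[-1,1]$. For some $t_0\in[-1,1]$, $u''$ is strictly decreasing on $[-1,t_0]$ and strictly increasing on $[t_0,1]$.
\end{itemize}
It follows from (A1), (A3$'$) and (A5), because (A5) prevents $(1/\lambda)''$ from decreasing to the right of the threshold. It also holds whenever $u''$ is strictly monotone, as in Poisson regression. Neither symmetry nor unimodality is required. Note that (B) is preserved by the reflection $t\mapsto-t$.

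For a polynomial $\psi(t)=\psi_0+\psi_1t+\psi_2t^2$ we use the polar form
\[
\psi[t,t']=\psi_0+\tfrac12\psi_1(t+t')+\psi_2tt'=\psi(t)+\tfrac12(t'-t)\psi'(t),
\]
and we write $g=\log(q\psi)$. For generalized designs one counts the global maxima of $g$, as in \citet{BDZ06} and \citet{KBK14}. For saturated designs all critical points have to be counted. A sign condition on the polar form makes this possible.

\begin{lemma}\label{L:zeros}
Let $-1\le c<a\le1$, $\psi>0$ on $[c,a]$, $\psi[a,c]>0$ and $g'(a)=g'(c)=0$. Then $g'$ has at most one zero $b$ in $(c,a)$. If there is one, then $g''(b)>0$ and $c<t_0<a$.
\end{lemma}

In an optimal saturated design the sign condition holds automatically, because the polar form measures distances.

\begin{lemma}\label{L:nec}
Consider an optimal saturated design.
\begin{itemize}
\item[(i)] If $k$ points share a level, they form a regular simplex inscribed in that orbit, and the remaining point is a pole.
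\item[(ii)] Otherwise all points lie on the unit sphere and none is a pole. There is a positive definite $2\times2$ matrix $\bs B$ such that $\psi(t)=\rho(t)+(1,t)\bs B(1,t)^\top$ satisfies
\begin{equation}\label{eq:first}
|\bs x_i-\bs x_j|^2=2\psi[t_i,t_j]\quad(i\ne j),\qquad g'(t_i)=0\quad(1\le i\le p).
\end{equation}
Moreover, if $\sum_i\delta_i\,(R/\psi)'(t_i)=0$ for all polynomials $R$ of degree at most two, then
\begin{equation}\label{eq:second}
\textstyle\sum_i\delta_i^2\,g''(t_i)\le0 .
\end{equation}
\end{itemize}
\end{lemma}

This leads to a family of designs which connects neighbouring two-orbit designs. Let $m,l\ge1$ with $m+l=k$. Let the columns of $\bs S_j\in\mathbb R^{j\times(j+1)}$ be the vertices of a regular simplex on the unit sphere of $\mathbb R^j$; the block $\bs S_0$ is empty. For
\begin{equation}\label{eq:domain}
1\ge a\ge b\ge c\ge-1,\qquad \eta_1^2\le\rho(a),\qquad\eta_3^2\le\rho(c)
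\end{equation}
take as support points the columns of
\begin{equation}\label{eq:family}
\renewcommand{\arraystretch}{1.3}
\left(\begin{array}{c|c|c}
a\,\bs 1_m^\top& b& c\,\bs 1_l^\top\\
\eta_1\bs 1_m^\top&-\sqrt{\rho(b)}&\eta_3\bs 1_l^\top\\ \hline
\sqrt{\rho(a)-\eta_1^2}\;\bs S_{m-1}&\mathbb O&\mathbb O\\
\mathbb O&\mathbb O&\sqrt{\rho(c)-\eta_3^2}\;\bs S_{l-1}
\end{array}\right).
\end{equation}
With $\kappa_n=n^n/(n-1)^{n-1}$ and $\kappa_1=1$, this design has
\begin{equation}\label{eq:J}
\begin{split}
J={}&\kappa_m\kappa_l\;q(a)^mq(b)\,q(c)^l\,\bigl(\rho(a)-\eta_1^2\bigr)^{m-1}\bigl(\rho(c)-\eta_3^2\bigr)^{l-1}\\
&\times\Bigl((b-c)\,\eta_1+(a-c)\sqrt{\rho(b)}+(a-b)\,\eta_3\Bigr)^2 .
\end{split}
\end{equation}
The choice $b=c$, $\eta_1=0$, $\eta_3=\sqrt{\rho(c)}/l$ gives $\xi(m;a,c)$. The choice $b=a$, $\eta_1=\sqrt{\rho(a)}/m$, $\eta_3=0$ gives $\xi(m+1;a,c)$.

To $1<\sigma<k$ and $-1<c<a<1$ we attach the polynomial
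\begin{equation}\label{eq:psi}
\psi(t)=\rho(t)+\frac{(t-c)^2}{D_1(a-c)^2}+\frac{(t-a)^2}{D_2(a-c)^2},\qquad
D_1=\frac{\sigma-1}{\rho(a)},\quad D_2=\frac{k-\sigma}{\rho(c)} .
\end{equation}
It satisfies $D_1\psi(a)=\sigma$, $D_2\psi(c)=p-\sigma$ and $\psi[a,c]=1-ac>0$. Differentiating \eqref{eq:T} gives
\begin{equation}\label{eq:dT}
\partial_aT=\sigma g'(a),\qquad\partial_cT=(p-\sigma)g'(c),\qquad\partial_\sigma T=g(a)-g(c).
\end{equation}

\begin{lemma}\label{L:shape}
An optimal saturated design is either some $\xi(n;a,c)$ or of the form \eqref{eq:family} with $a>b>c$. In the first case, if $1<n<k$, the polynomial of Lemma~\ref{L:nec} is \eqref{eq:psi} with $\sigma=n$.
\end{lemma}

It remains to find the sizes of the simplices. The next lemma contains the two-orbit theorem of \citet{RS19a} under condition (B), so that $s$ is well defined. The additional fact we need is that $T$ has no other local maxima.

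\begin{lemma}\label{L:T}
All $D$-optimal generalized designs have the same marginal distribution of $t$. It has two support points $x_{11}^*>x_{12}^*$, and $1\le s\le k$. The point $(s,x_{11}^*,x_{12}^*)$ is the only local maximizer of $T$ with a finite value, and $T$ has no other interior stationary point. The maximum of $T$ is $\log\det(p\,\bs M(\xi^*,\bs\beta))$.
\end{lemma}

\begin{lemma}\label{L:round}
Let $n$ be an integer with $s\le n\le k$.
\begin{itemize}
\item[(i)] Subject to $\sigma\ge n$, the function $T$ is maximal only at points with $\sigma=n$.
\item[(ii)] An optimal saturated design with at least $n$ points on its highest level is of the form $\xi(n;a,c)$.
\end{itemize}
\end{lemma}

Together these lemmas give the main result.

\begin{theorem}\label{Th:main}
Let $k\ge2$ and assume \textup{(B)}.
\begin{itemize}
\item[(a)] If $s$ is an integer, then $\xi(s;x_{11}^*,x_{12}^*)$ is the only optimal saturated design, and $\Eff=1$.
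\item[(b)] If $s$ is not an integer, then $\Eff<1$. Put
\[
m=\lfloor(k+1)w_1\rfloor,\qquad l=k-m=\lfloor(k+1)(1-w_1)\rfloor .
\]
The optimal saturated designs are exactly the designs \eqref{eq:family} for which $(a,b,c,\eta_1,\eta_3)$ maximizes \eqref{eq:J} subject to \eqref{eq:domain}.
\end{itemize}
In particular, at most three orbits occur, and a middle orbit carries a single point.
\end{theorem}

Thus the search over $k(k+1)$ coordinates reduces to five variables in every dimension. Orthogonal regular simplices are also known from an unweighted problem, that of inscribed polytopes of maximal volume \citep{HL14}.

\section{Two or Three Orbits for Logit and Probit Link}\label{sec:three}

Theorem~\ref{Th:main} allows $b\in\{a,c\}$, and then the best design has two orbits. We show next that the third orbit cannot be removed from the theorem in any dimension. For $k\ge3$ it requires both a slope which is not too small and an orbit with few points.

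\begin{theorem}\label{Th:three}
Consider the logit or the probit model.
\begin{itemize}
\item[(a)] For every $k\ge2$ there is a non-empty open set of parameters $(\beta_0,\beta_1)$ on which every optimal saturated design has exactly three orbits.
\item[(b)] There are constants $\beta^*>0$ and $n^*\in\mathbb N$, depending only on the link, with the following property. If $k\ge3$, and if $\beta_1\le\beta^*$ or $n^*\le s\le k+1-n^*$, then every optimal saturated design is of the form $\xi(n;a,c)$ with $n\in\{\lfloor s\rfloor,\lceil s\rceil\}$.
\end{itemize}
\end{theorem}

\begin{remark}
The following numerical values are for illustration only. In the logit model with $k=2$, $\beta_0=0$ and very large $\beta_1$, the third orbit raises the efficiency from about $0.88$ to about $0.97$. The effect is also present, though very small, in the example $k=3$, $\beta_1=1$ of \citet{RS23}. At $\beta_0=-0.2$ the best designs $\xi(1;1,c)$ and $\xi(2;a,c)$ have $4^4J\approx6.830$ and $6.834$. The second has $a\approx0.551$, $c\approx-0.485$ and $g''(a)\approx0.002$, which violates \eqref{eq:second}.
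\end{remark}

\section{Efficiency of Minimally Supported Designs}\label{sec:eff}

For $n\in\{1,\dots,k\}$ and $s\in[1,k]$ let
\[
R_n(s)=\kappa_n\kappa_{p-n}\,\frac{(s-1)^{n-1}(k-s)^{k-n}}{s^n\,(p-s)^{p-n}} .
\]
Let $s_k$ be the unique solution in $(1,2)$ of
\[
\kappa_k\,s\,(k-s)=4\kappa_{k-1}(s-1)(k+1-s),
\]
and put $\gamma_k=R_1(s_k)=R_2(s_k)$.

\begin{theorem}\label{Th:eff}
Let $k\ge2$.
\begin{itemize}
\item[(a)] Under \textup{(B)},
\[
\Eff^{\,k+1}\ \ge\ \max\bigl\{R_{\lfloor s\rfloor}(s),R_{\lceil s\rceil}(s)\bigr\}\ \ge\ \gamma_k .
\]
The sequence $\gamma_k$ increases from $\gamma_2=16/27$ to the limit $3/4$.
\item[(b)] For every $s\in(1,k)$, the middle term is the infimum of $\Eff^{\,k+1}$ over all models with \textup{(A1)}, \textup{(A3$'$)}, \textup{(A5)} and this value of $s$. In particular, $\gamma_k$ cannot be improved.
\item[(c)] For the logit and the probit model there is a constant $\theta_0<1$ such that, for all $k$,
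\[
\gamma_k\le\inf_{\bs\beta}\Eff^{\,k+1}\le\theta_0 .
\]
So the worst loss of efficiency is of exact order $1/k$.
\end{itemize}
\end{theorem}

For example, whatever $\bs\beta$ is, the efficiency exceeds $0.839$ for $k=2$, $0.923$ for $k=3$ and $0.959$ for $k=6$.

\section{Conclusion}

The two-orbit designs of \citet{RS23} are not always the best minimally supported designs, but at most one point lies between the two outer orbits. The numbers of points on these orbits can be read off from the optimal generalized design. The efficiency tends to one at the rate $1/k$, uniformly in the parameters, which confirms the trend those authors observed. By affine equivariance all statements carry over to ellipsoids.

Two quantitative questions remain. The intensities which show that $\gamma_k$ is sharp are not unimodal, and we have not determined the best constant for the logit or probit link alone. We have also not computed the constants $\beta^*$ and $n^*$.

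\appendix
\section{Notation}
\begin{center}
\begin{tabular}{ll}
$p$, $s$ & $k+1$ and $(k+1)w_1$\\
$q$, $u$, $\rho$ & intensity, its reciprocal, squared radius of an orbit\\
$\psi[\cdot,\cdot]$, $g$ & polar form of $\psi$, and $\log(q\psi)$\\
$\kappa_n$ & $n^n/(n-1)^{n-1}$, with $0^0=1$\\
$\bs 1_n$, $\mathbb I$, $\mathbb O$ & vector of ones, identity matrix, zero matrix
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

We begin with three elementary facts.

\emph{Determinants.} Multiply the rows of $\bs F$ belonging to a group of $n$ points by an orthogonal matrix with constant first row. This gives the row $\sqrt n\,\bs f(\text{centroid})^\top$ and $n-1$ contrast rows. For a regular simplex of circumradius $r$ the contrast rows are orthogonal, with squared length $nr^2/(n-1)$. This proves \eqref{eq:J} and the formula $\log J=T(n,a,c)$ for $\xi(n;a,c)$. For $n$ arbitrary points at level $a$, the squared lengths of the contrast rows add up to at most $n\rho(a)$. Hence Hadamard's inequality and the inequality of arithmetic and geometric means give
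\begin{equation}\label{eq:had}
\log J\le T(n,a,c)\quad\text{if $n$ points have level $a$ and $p-n$ points have level $c$.}
\end{equation}

\emph{Normalization.} Let $\bs B$ be positive definite and $\psi(t)=\rho(t)+(1,t)\bs B(1,t)^\top$. For $p$ points on the sphere let $\bs V$ have the rows $\psi(t_i)^{-1/2}\bs f(\bs x_i)^\top\diag(\bs B^{1/2},\mathbb I)$. These are unit vectors, and
\begin{equation}\label{eq:V}
\log J=\textstyle\sum_ig(t_i)+\log\det(\bs V\bs V^\top)-\log\det\bs B .
\end{equation}

\emph{Quadratics.} For polynomials $W,\psi$ of degree at most two, the expression $\langle W,\psi\rangle=W''\psi-W'\psi'+W\psi''$ is constant. If $R$ also has degree at most two, then so has $R'\psi-R\psi'$, and direct calculation shows
\begin{equation}\label{eq:apolar}
\langle R'\psi-R\psi',\psi\rangle=0,\qquad\langle W,(\,\cdot-t)^2\rangle=2W(t).
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{L:zeros}}]
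Put $N=\psi u'-\psi'u$. Then $g'=-N/(\psi u)$ and $N'=\psi u''-\psi''u$. If $\langle W,\psi\rangle=0$, integration by parts over a subinterval of $[c,a]$ gives the Stieltjes integral
\[
\int W\dd u''=\bigl[Wu''-W'u'+W''u\bigr]=\Bigl[\frac{WN'-W'N}{\psi}\Bigr].
\]
We may take $W_c(t)=(t-c)\psi[c,t]$ and $W_a(t)=(a-t)\psi[a,t]$, by \eqref{eq:apolar} with $R=(t-c)^2/2$ and $R=-(t-a)^2/2$. The polar form is affine in $t$ and $\psi[a,c]>0$. So $W_c>0$ on $(c,a]$ and $W_a>0$ on $[c,a)$. For a zero $b$ of $N$ we obtain
\begin{align*}
\frac{W_c(b)N'(b)}{\psi(b)}&=\int_c^bW_c\dd u''<0&&\text{if }b\in(c,a],\ b\le t_0,\\
-\frac{W_a(b)N'(b)}{\psi(b)}&=\int_b^aW_a\dd u''>0&&\text{if }b\in[c,a),\ b\ge t_0 .
\end{align*}
In both cases $g''(b)>0$. Thus $g'$ has positive slope at each zero in $(c,a)$, and there is at most one such zero. If there is one, then $g'$ is negative to its left and positive to its right, so $g''(c)\le0$ and $g''(a)\le0$. The two displayed cases with $b=a$ and $b=c$ now exclude $a\le t_0$ and $c\ge t_0$.
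\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{L:nec}}]
The points are affinely independent. Let $\ell_i(\bs x)$ be the barycentric coordinates, and let $\bs h_i$ be the constant gradient of $\ell_i$ with respect to $\bs y$. Replacing $\bs x_i$ by $\bs x$ multiplies $J$ by $q(t)\ell_i(\bs x)^2/q(t_i)$. So $\bs x_i$ maximizes $q\ell_i^2$ on the ball. Also, $\bs h_i=\bs 0$ if and only if the other $k$ points share a level.

(i) Let $\bs x_1,\dots,\bs x_k$ have level $c$, and let $\bs x_p=(a,\bs y_p)$. Then $|c|<1$. The first $k$ points span a simplex of maximal volume in a $(k-1)$-ball, which is an inscribed regular simplex. The value $J$ does not depend on $\bs y_p$. With the barycentric coordinate $\ell^0_1$ of the base we have
\[
\ell_1(t,\bs y)=\ell_1^0(\bs y)-\ell_1^0(\bs y_p)\,\frac{t-c}{a-c}.
\]
So the derivative of $q\ell_1^2$ at $\bs x_1$ along the meridian is a non-constant affine function of $\bs y_p$. It has to vanish whenever $|\bs y_p|^2\le\rho(a)$. This forces $\rho(a)=0$.

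(ii) Now all $\bs h_i\ne\bs0$. No $\bs x_i$ is a pole: moving it along the sphere in the direction $\bs h_i$ would increase $\ell_i$ to first order and change $t$ only to second order. Maximizing over $\bs y$ at the level $t_i$ shows that $|\bs x_i|=1$ and $\bs h_i=d_i\bs y_i$ with $d_i>0$. Differentiating $\sum_i\ell_i(\bs x)\bs f(\bs x_i)=\bs f(\bs x)$ with respect to $\bs y$ gives
\begin{equation}\label{eq:block}
\sum_id_i\bs f(\bs x_i)\bs f(\bs x_i)^\top=\diag(\bs A,\mathbb I),\qquad\bs A=\sum_id_i(1,t_i)^\top(1,t_i).
\end{equation}
Put $\bs B=\bs A^{-1}$. Since $\bs F$ is square, $\bs F\diag(\bs B,\mathbb I)\bs F^\top=\diag(1/d_1,\dots,1/d_p)$. The $(i,j)$ entry on the left is $\psi[t_i,t_j]-1+\bs x_i^\top\bs x_j$. This proves the distance formula, shows $d_i=1/\psi(t_i)$, and shows that $\bs V$ is orthogonal. By Hadamard's inequality the middle term of \eqref{eq:V} is then maximal, hence stationary. Therefore $g'(t_i)=0$.

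For \eqref{eq:second} write $\bs V=(\bs W\,|\,\bs Z)$, with rows $\bs w(t_i)=\psi(t_i)^{-1/2}(1,t_i)\bs B^{1/2}$ and $\bs r_i=\psi(t_i)^{-1/2}\bs y_i^\top\ne\bs0$. Let $\dot{\bs W}$ have the rows $\delta_i\bs w'(t_i)$. The assumption on the $\delta_i$ says that $\bs W^\top\dot{\bs W}$ is skew-symmetric. Put $\dot{\bs Z}=-\bs W\dot{\bs W}^\top\bs Z$ and $\dot{\bs V}=(\dot{\bs W}\,|\,\dot{\bs Z})$. Then
\[
\bs V^\top\dot{\bs V}=\begin{pmatrix}\bs W^\top\dot{\bs W}&-\dot{\bs W}^\top\bs Z\\ \bs Z^\top\dot{\bs W}&\mathbb O\end{pmatrix}
\]
is skew-symmetric, and so is $\dot{\bs V}\bs V^\top$. The diagonal of the latter vanishes. This means that $(\delta_i,\dot{\bs r}_i)$ is tangent at $(t_i,\bs r_i)$ to the hypersurface $|\bs w(t)|^2+|\bs r|^2=1$, which is the unit sphere in the coordinates $(t,\bs r)$. Move the points along smooth curves on the sphere with these velocities. Then $\bs V(\eps)\bs V(\eps)^\top$ has unit diagonal and off-diagonal entries $O(\eps^2)$, so its log-determinant is $O(\eps^4)$. By \eqref{eq:V}, $\log J$ changes by $\frac12\eps^2\sum_i\delta_i^2g''(t_i)+o(\eps^2)$.
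\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{L:shape}}]
In case (i) of Lemma~\ref{L:nec} there is nothing to prove. In case (ii) let $a$ and $c$ be the highest and the lowest level. By \eqref{eq:first}, Lemma~\ref{L:zeros} applies. So there is at most one further level $b$, and $g''(b)>0$. Two points at level $b$ would contradict \eqref{eq:second}, taking $\delta_i=\pm1$ on these two points and $0$ elsewhere.

By \eqref{eq:first}, the inner product of two distinct points depends only on their levels. Hence each level carries a regular simplex. Its direction space is orthogonal to the $t$-axis, to its own centroid, and to all points on other levels. With three levels the direction spaces have total dimension $k-2$. So the two centroids and the middle point lie in one plane containing the $t$-axis, which is \eqref{eq:family}.

With two levels, \eqref{eq:block} gives $\sum d_i\bs y_i=\sum d_it_i\bs y_i=\bs0$, and $d_i$ is constant on each level. So both centroids are on the axis. Inverting $\bs A$ shows that $\psi$ has the form in \eqref{eq:psi} with the coefficients $D_1=n/\psi(a)$ and $D_2=(p-n)/\psi(c)$. Evaluating at $a$ and $c$ gives $D_1\rho(a)=n-1$ and $D_2\rho(c)=k-n$.
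\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{L:T}}]
The function $(x,e)\mapsto(x/e)^e$, with value $1$ at $e=0$, is upper semicontinuous on $[0,\infty)^2$. So $T$ attains its maximum. Let $(\sigma,a,c)$ be a local maximizer with finite value or an interior stationary point. By reflection we may assume $\sigma>1$. We claim that
\begin{equation}\label{eq:cert}
g(a)=g(c),\qquad g'(a)=0,\qquad g'(c)\le0\ \text{ with equality if }c>-1 .
\end{equation}
For $\sigma<k$ this is \eqref{eq:dT}. Let $\sigma=k$. Then $c=-1$, since otherwise lowering $\sigma$ by $\eps$ would gain $\eps\log(1/\eps)-O(\eps)$. Use \eqref{eq:psi} with $D_2>0$ chosen so that $g(c)=g(a)$. Again $\partial_aT=\sigma g'(a)=0$. Along the path $\sigma=k-\eps$, $\rho(c)=\eps/D_2$, the derivative of $T$ at $\eps=0$ is $g(-1)-g(a)+g'(-1)/(2D_2)$. So \eqref{eq:cert} holds.

Put $K=e^{g(a)}$ and $v=Ku-\psi$. Then $v(c)=v(a)=v'(a)=0$ and $v'(c)\ge0$. Hence
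\[
\int_c^a(t-t')\,v''(t)\dd t=(t'-c)\,v'(c)\ge0\qquad\text{for }t'\in[c,a].
\]
By (B), $v''$ has at most two zeros. The choice $t'=c$ shows that it takes both signs in $(c,a)$. By (B), the part of $[c,a]$ where $v''<0$ is an interval, with end points $r_1<r_2$ say. The choice $t'=r_1$ shows $r_2<a$. Thus $v''>0$ on $(r_2,1]$, and $v>0$ on $[r_2,1]\setminus\{a\}$. If $c>-1$, then $r_1>c$ by the reflected argument. In either case convexity gives $v>0$ on $[-1,r_1]\setminus\{c\}$. Concavity covers $(r_1,r_2)$. So $q\psi\le K$ on $[-1,1]$, with equality only at $a$ and $c$.

Let $\xi$ be uniform on the orbits at $a$ and $c$, with weights $\sigma/p$ and $1-\sigma/p$. We have $\sigma q(a)=KD_1$, $(p-\sigma)q(c)=KD_2$ and $D_1\rho(a)+D_2\rho(c)=k-1$. Therefore
\[
p\,\bs M(\xi,\bs\beta)=K\diag(\bs B^{-1},\mathbb I),
\]
where $\bs B$ is the matrix of the form $\psi-\rho$. The determinant is $K^pD_1D_2(a-c)^2=\exp T(\sigma,a,c)$. On the ball we get $q\,\bs f^\top\bs M^{-1}\bs f\le p\,q\psi/K\le p$. By the equivalence theorem of \citet{KW60}, $\xi$ is $D$-optimal. Every other optimal design has the same information matrix and is supported on the same two orbits. The upper left $2\times2$ block then determines their weights. So $(\sigma,a,c)=(s,x_{11}^*,x_{12}^*)$.
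\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{L:round}}]
(i) A maximizer with $\sigma>n$ would be a local maximizer of $T$. Lemma~\ref{L:T} would give $\sigma=s\le n$.

(ii) Let $T_n$ be the maximum in (i). It is attained by a saturated design. For two levels the claim follows from (i) and Lemma~\ref{L:shape}. It remains to show that $\log J<T_n$ for every design \eqref{eq:family} with $a>b>c$ and $m\ge n$. We do this by allowing real multiplicities. The weighted mean inequality is used as in geometric programming \citep{DPZ67}.

\emph{Step 1: the relaxed problem.} The variables are levels $1\ge t_1\ge t_2\ge t_3\ge-1$ and numbers $\pi_j,e_j\ge0$ with $\sum\pi_j=1$ and $\sum e_j=k-1$. Put $\sigma_j=1-\pi_j+e_j$, and require $\sigma_1\ge n$ and $\sigma_3\ge1$. With $\Delta_1=t_2-t_3$, $\Delta_2=t_1-t_3$, $\Delta_3=t_1-t_2$ and $\rho_j=\rho(t_j)$ let
\[
E=\sum_{j=1}^3\Bigl(\sigma_j\log\bigl(\sigma_jq(t_j)\bigr)+\pi_j\log\frac{\Delta_j^2}{\pi_j}+e_j\log\frac{\rho_j}{e_j}\Bigr).
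\]
This function is upper semicontinuous on a compact set, so it attains its maximum. Call a feasible point \emph{proper} if $t_1>t_2>t_3$ and $\sigma_2>0$.

For the given design take $(t_1,t_2,t_3)=(a,b,c)$, $(\sigma_1,\sigma_2,\sigma_3)=(m,1,l)$, $\eta_2=\sqrt{\rho(b)}$ and $\pi_j$ proportional to $\Delta_j|\eta_j|$. Then
\[
\Bigl(\sum_j\Delta_j|\eta_j|\Bigr)^2=\prod_j\Bigl(\frac{\Delta_j^2\eta_j^2}{\pi_j^2}\Bigr)^{\pi_j},\qquad
\Bigl(\frac{\eta_j^2}{\pi_j}\Bigr)^{\pi_j}\Bigl(\frac{\rho_j-\eta_j^2}{\sigma_j-1}\Bigr)^{\sigma_j-1}\le\Bigl(\frac{\rho_j}{e_j}\Bigr)^{e_j}.
\]
So \eqref{eq:J} gives $\log J\le E$ at a proper point. It suffices to show that $E\le T_n$ at all points which are not proper, and that no proper point maximizes $E$.

\emph{Step 2: points which are not proper.} If $\sigma_2=0$, then $\pi_2=1$, $e_2=0$ and $E=T(\sigma_1,t_1,t_3)$. Suppose $t_1=t_2$ and $E>-\infty$. Then $\pi_3=0$, $\sigma_1=e_1+\pi_2$ and $\sigma_2=e_2+\pi_1$. The function $H(x,y)=(x+y)\log(x+y)-x\log x-y\log y$ is concave and homogeneous. Hence $H(e_1,\pi_2)+H(e_2,\pi_1)\le H(e_1+e_2,1)$, which says $E\le T(\sigma_1+\sigma_2,t_1,t_3)$. In the same way $E\le T(\sigma_1,t_1,t_3)$ if $t_2=t_3$. In each case the first argument lies in $[n,k]$, so $E\le T_n$.

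\emph{Step 3: at a proper maximizer all $\pi_j,e_j,\rho_j$ are positive.} Keep the $\sigma_j$ fixed. The constraints on the $\pi_j$ are $\pi_j\ge\max(0,1-\sigma_j)$, and these lower bounds sum to less than one. So some $j$ has $\pi_j>0$ and $e_j>0$. Suppose $\pi_ie_i=0$. Transfer $\eps$ from $\pi_j$ to $\pi_i$ and from $e_j$ to $e_i$. If $\rho_i>0$, then $E$ grows by at least $\eps\log(1/\eps)-O(\eps)$. If $\rho_i=0$, then $i\ne2$ and $e_i=0$, hence $\pi_i=0$. In this case also move $t_i$ inwards so that $\rho_i=\eps$. The gain is again $\eps\log(1/\eps)-O(\eps)$. So all $\pi_j$ and $e_j$ are positive, and therefore all $\rho_j$.

\emph{Step 4: there is no proper maximizer.} At such a point put $D_j=e_j/\rho_j$ and
\[
\bs A=\textstyle\sum_jD_j(1,t_j)^\top(1,t_j),\qquad\psi(t)=\rho(t)+(1,t)\bs A^{-1}(1,t)^\top .
\]
Let $B_{ij}=(1,t_i)\bs A^{-1}(1,t_j)^\top$. Stationarity in the $\pi_j$ for fixed $\sigma_j$ shows that $\pi_j$ is proportional to $\Delta_j^2/D_j$. The matrix $(\sqrt{D_iD_j}\,B_{ij})$ is the orthogonal projection onto the plane in $\mathbb R^3$ with normal vector $((-1)^j\Delta_j/\sqrt{D_j})_j$. Hence
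\[
D_jB_{jj}=1-\pi_j,\qquad|B_{13}|=\sqrt{\frac{\pi_1\pi_3}{D_1D_3}}\le\sqrt{\rho_1\rho_3}<1-t_1t_3 .
\]
Here we used $\pi_j\le e_j$ for $j=1,3$. It follows that $D_j\psi(t_j)=\sigma_j$ and $\psi[t_1,t_3]>0$.

We have $\det\bs A=D_1D_2D_3\sum_i\Delta_i^2/D_i$. With the $\pi_i$ and $D_i$ held fixed, $\sum_i\pi_i\log\Delta_i^2$ and $\log\det\bs A$ therefore have the same derivative in $t_j$, namely $D_j(\psi-\rho)'(t_j)$. Thus $0=\partial E/\partial t_j=\sigma_jg'(t_j)$ for $j=1,2,3$. Lemma~\ref{L:zeros} gives $g(t_2)<g(t_1)$. But for fixed $\pi_i$ we have $\partial E/\partial e_j=\log(\sigma_jq(t_j)/D_j)=g(t_j)$. A small transfer from $e_2$ to $e_1$ is feasible and increases $E$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{Th:main}}]
By Lemma~\ref{L:T}, a saturated design with efficiency one has $s$ points at level $x_{11}^*$ and $p-s$ points at level $x_{12}^*$. For integer $s$, the design $\xi(s;x_{11}^*,x_{12}^*)$ has efficiency one. With Lemma~\ref{L:shape} this proves (a) and the first claim of (b).

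Let $s$ not be an integer. Apply Lemma~\ref{L:round}(ii) with $n=m+1$, and its reflection with $n=l+1$. So the highest level of an optimal saturated design carries at most $m+1$ points and the lowest at most $l+1$. Equality in either bound forces two levels. By Lemma~\ref{L:shape} the design is $\xi(m;a,c)$, or $\xi(m+1;a,c)$, or of the form \eqref{eq:family} with multiplicities $(m,1,l)$. All of these belong to the stated family.
\end{proof}

\paragraph{The logit and probit intensities.}
For these models we use $z=\beta_0+\beta_1t$ as the level, and we may rescale $\bs y$ by a constant. Then $u=1/\lambda$, and $\rho$ becomes a concave quadratic in $z$ with the roots $\beta_0\pm\beta_1$. Every concave quadratic with two real roots arises in this way. The substitution multiplies $J$ and $\psi$ by constants, and \eqref{eq:T}, \eqref{eq:second}, \eqref{eq:J}, \eqref{eq:psi}, \eqref{eq:dT} and \eqref{eq:V} keep their form. Put $L=u'/u$.

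For the logit link $u(z)=2+2\cosh z$, $L(z)=\tanh(z/2)$ and $L'=(1-L^2)/2$. For the probit link the classical integral for $\Phi(1-\Phi)$, see \citet{O56}, gives
\[
u(z)=\frac{\Phi(z)(1-\Phi(z))}{\phi(z)^2}=2\int_0^1\frac{e^{z^2(1-x^2)/2}}{1+x^2}\dd x .
\]
Let $x$ be a random variable on $[0,1]$ with density proportional to the integrand. Then $L(z)=z\mu(z)$, where $\mu(z)=\mathrm E(1-x^2)$, $\mu(0)=2-4/\pi$ and $\mu'(z)=z\operatorname{Var}(x^2)$. The density is decreasing, so Chebyshev's integral inequality with the weight $x^2$ gives $\mathrm Ex^4\le\frac35\mathrm Ex^2$. Hence $\operatorname{Var}(x^2)\le0.09$. For $z\ge0$ the function $\mu$ is increasing, and
\begin{equation}\label{eq:probit}
0.7267\le\mu(z)\le0.7268+0.045z^2,\qquad\mu(z)\le L'(z)\le\mu(z)+0.09z^2 .
\end{equation}
For both links $u$ is an even power series with positive coefficients and grows at least exponentially. So (B) holds, with $u''$ minimal at $z=0$. Moreover $L$ is odd, $L'>0$, and $L(z)\le z$ for $z\ge0$.

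\begin{proof}[\textbf{Proof of Theorem~\ref{Th:three}(a)}]
First let $k=2$ and $\beta_0=0$. By Lemma~\ref{L:nec}(i), an optimal design with two levels contains a pole. Its value $J$ is then exponentially small in $\beta_1$. The points $(\pm\beta_1^{-1},\sqrt{1-\beta_1^{-2}})$ and $(0,-1)$ give a value of order $\beta_1^{-2}$. For large $\beta_1$ this is strictly better, and it remains so for nearby parameters.

Now let $k\ge3$, $l=k-1$ and $h=1/k$. Put $z_+=\beta_0+\beta_1$ and scale $\bs y$ so that
\[
\rho(z)=(z_+-z)\Bigl(1-\frac{z_+-z}{2\beta_1}\Bigr).
\]
The functions $T(2,\cdot,\cdot)$ and $T(1,z_+,\cdot)$ have negative definite Hessians. A stationary point of either is its unique maximizer, and depends smoothly on $(z_+,1/\beta_1)$, including at $1/\beta_1=0$. Steps 1 to 3 establish two strict inequalities in the limit case $\rho(z)=z_+-z$, for a suitable $z_+$. By continuity they hold on an open set of parameters with finite $\beta_1$.

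\emph{Step 1: the maximizer of $T(2,\cdot,\cdot)$ has $g''(a)>0$.} Let $\nu=\frac7{12}+\frac{17}{12l}$. By monotonicity there is a unique $\Delta>0$ with
\begin{equation}\label{eq:Delta}
\Delta=L^{-1}(0.3/\Delta)+L^{-1}(\nu/\Delta).
\end{equation}
Define
\begin{equation}\label{eq:zplus}
a=L^{-1}(0.3/\Delta),\qquad c=-L^{-1}(\nu/\Delta),\qquad z_+=a+\tfrac57\Delta .
\end{equation}
Then $a-c=\Delta$, $\rho(a)=\frac57\Delta$ and $\rho(c)=\frac{12}7\Delta$. The stationarity equations $2L(a)=2/\Delta-1/\rho(a)$ and $-lL(c)=2/\Delta+(l-1)/\rho(c)$ are satisfied. From \eqref{eq:psi} we get $\Delta^2\psi''/\psi(a)=1+2.4/(l-1)$. Also $\psi'(a)/\psi(a)=L(a)=0.3/\Delta$. Hence
\[
\Delta^2g''(a)=0.91+\frac{2.4}{l-1}-\Delta^2L'(a).
\]

For the probit link, $|c|>a$ gives $\Delta^2\mu(a)\le\Delta L(a)+\Delta L(|c|)=0.3+\nu$. By \eqref{eq:probit},
\[
\Delta^2L'(a)\le0.3+\nu+0.09\,(0.3/0.7267)^2<0.9+1.42/l ,
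\]
so $g''(a)>0$.

For the logit link $\Delta^2L'(a)=(\Delta^2-0.09)/2$. Suppose $g''(a)\le0$, that is, $\Delta^2\ge1.91+4.8/(l-1)$. Then $0.3/\Delta\le0.22$ and $\nu^2/\Delta^2\le0.26<0.51^2$. (Check $l=2,3$ directly. For $l\ge4$ use $1/(l-1)\ge l^{-1}+l^{-2}$.) The function $\operatorname{artanh}(x)/x$ is increasing. It is below $1.017$ at $0.22$ and below $1.104$ at $0.51$. So \eqref{eq:Delta} gives $\Delta^2\le0.6\cdot1.017+2.208\,\nu<1.9+3.2/l$, a contradiction.

\emph{Step 2: perturbing the best design $\xi(1;z_+,c)$.} Let $c_0=-r$ maximize $T(1,z_+,\cdot)$, and put $D=z_++r$. Stationarity means
\begin{equation}\label{eq:D}
D\,L(D-z_+)=1+h .
\end{equation}
Regard \eqref{eq:J} with $m=1$ as a smooth function of $(\eta_1,b,c,\eta_3)$, where $a$ is the solution of $\rho(a)=\eta_1^2$ near $z_+$. The formula is valid for either order of $b$ and $c$. Substitute
\[
\eta_1=\sqrt D\,\alpha,\qquad b=c_0+Dl\eps,\qquad c=c_0-D\eps,\qquad\eta_3=\frac{\sqrt D}{l}\Bigl(1-\frac{l-2}2\eps\Bigr),
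\]
so that $a=z_+-D\alpha^2$. At $\alpha=\eps=0$ this is $\xi(1;z_+,c_0)$. Up to constant factors and terms of third order, the last bracket of \eqref{eq:J} is
\[
1-\frac{(l+2)(l-1)}{2k}\eps-\frac lk\Bigl(1+\frac{l^2}8\Bigr)\eps^2+l\eps\alpha-\alpha^2 ,
\]
and $\rho(c)-\eta_3^2$ is
\[
1+\frac{l+2}k\eps-\frac{(l-2)^2}{4k(l-1)}\eps^2 .
\]
The intensities contribute $DL(z_+)\alpha^2-\frac12klD^2L'(r)\eps^2$ to $\log J$. The linear terms cancel, and the quadratic part of $\log J$ is
\[
-\tfrac12klY\eps^2+2l\eps\alpha-X\alpha^2,\qquad X=2-DL(z_+),\quad Y=1+h^2+D^2L'(r).
\]
So the Hessian of $\log J$ has a positive eigenvalue if
\begin{equation}\label{eq:Q}
Q:=\frac{XY}{2(1-h)}<1 .
\end{equation}

\emph{Step 3: verification of \eqref{eq:Q}.} We may assume $X>0$. We treat three ranges $k_0\le k\le k_1$, where $k_1=\infty$ is allowed.
\begin{center}
\begin{tabular}{ll|ccc|cc}
link & range & $\Delta\ge$ & $z_+\ge$ & $D\ge$ & $X\le$ & $Q\le$\\ \hline
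logit & $3\le k\le4$ & 1.74 & 1.59 & 2.62 & 0.268 & 0.74\\
 & $5\le k\le11$ & 1.48 & 1.468 & 2.43 & 0.481 & 0.99\\
 & $k\ge12$ & 1.362 & 1.42 & 2.33 & 0.578 & 0.99\\ \hline
probit & $3\le k\le4$ & 1.30 & 1.24 & 2.04 & 0.162 & 0.56\\
 & $5\le k\le11$ & 1.16 & 1.18 & 1.93 & 0.346 & 0.90\\
 & $k\ge12$ & 1.08 & 1.149 & 1.86 & 0.447 & 0.94
\end{tabular}
\end{center}
Call the first four entries of a row $\Delta_0,z_0,D_0,X_0$. Each is checked by one substitution.
\begin{itemize}
\item At $\Delta=\Delta_0$ and $k=k_1$, the right side of \eqref{eq:Delta} exceeds $\Delta_0$. It decreases in $\Delta$ and in $k$, so $\Delta\ge\Delta_0$. For the probit link, \eqref{eq:probit} bounds the two summands from below by $(0.315,1)$, $(0.353,0.82)$ and $(0.378,0.71)$ in the three rows.
\item In \eqref{eq:zplus}, $z_+$ has the derivative $\frac57-0.3/(\Delta^2L'(a))$ in $\Delta$. This is positive, because $\Delta^2L'(a)>0.45$ for $\Delta\ge1$. Substituting $\Delta_0$ gives $z_+\ge z_0$.
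\item We have $D_0L(D_0-z_0)<1+1/k_1$. So \eqref{eq:D} gives $D\ge D_0$.
\item Finally $X\le2-D_0L(z_0)\le X_0$.
\end{itemize}
For the logit link $Y=(D^2+(1-h)^2)/2$. The product $(2-DL(z_0))(D^2+(1-h)^2)$ decreases in $D$ once $DL(z_0)>4/3$. Hence
\[
Q\le\frac{X_0\,(D_0^2+(1-h)^2)}{4(1-h)} .
\]
For the probit link $DL(z_+)>4/3\ge DL(r)$, so $z_+>r$. Therefore $D^2\mu(r)\le DL(z_+)+DL(r)=3+h-X$. Also $0.09D^2r^2\le0.171(1+h)^2$ by \eqref{eq:probit} and \eqref{eq:D}. The resulting bound on $XY$ increases in $X$ for $X<2$. Hence
\[
Q\le\frac{X_0\,\bigl(4+h+h^2+0.171(1+h)^2-X_0\bigr)}{2(1-h)} .
\]
Both bounds increase in $h$, and $h=1/k_0$ gives the last column.

\emph{Step 4: conclusion.} Take parameters in the open set obtained by continuity. At the maximizer $(a,c)$ of $T(2,\cdot,\cdot)$ we have $g''(a)>0$. By Lemma~\ref{L:zeros}, $g'$ is then negative on all of $(c,a)$. So $\partial_\sigma T(2,a,c)=g(a)-g(c)<0$. If $s\ge2$, this contradicts the reflection of Lemma~\ref{L:round}(i), by which the maximum of $T$ over $\sigma\le2$ is attained at $\sigma=2$. Hence $s<2$.

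By Theorem~\ref{Th:main} and Lemma~\ref{L:nec}(i), an optimal design with two levels would be the best $\xi(2;a,c)$ or the best $\xi(1;z_+,c)$. The first violates \eqref{eq:second}, with $\delta_i=\pm1$ on its two upper points. The second is not a local maximum, by Steps 2 and 3.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{Th:three}(b)}]
Suppose that an optimal saturated design has the levels $(z_1,z_2,z_3)=(a,b,c)$ with $a>b>c$ and multiplicities $(n_1,n_2,n_3)=(m,1,l)$. Put $\Delta=a-c$. By Lemma~\ref{L:zeros}, $c<0<a$. We show that $\Delta$ is small under either hypothesis, and then that it cannot be small.

Clearly $\Delta\le2\beta_1$. Next let $n=\min(m,l)\ge2$. By \eqref{eq:first}, the two simplices in $\mathbb B_k$ have the squared circumradii $(1-1/m)\psi(a)$ and $(1-1/l)\psi(c)$. By orthogonality,
\[
2\psi[a,c]\ge(1-1/n)\bigl(\psi(a)+\psi(c)\bigr).
\]
Since $\psi'/\psi=L$ at $a$ and $c$, it follows that
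\[
1-\frac\Delta4\bigl(L(a)-L(c)\bigr)=\frac{\psi[a,c]}2\Bigl(\frac1{\psi(a)}+\frac1{\psi(c)}\Bigr)\ge1-\frac1n .
\]
Hence $\Delta L(\Delta/2)\le4/n$, and $\Delta$ is small if $n$ is large.

Now let $\Delta$ be small. All constants below depend only on the link. Normalize $\psi(b)=1$, so that $\psi'(b)=L(b)$. The function $N=\psi u'-\psi'u$ vanishes at $a,b,c$. By Rolle's theorem $\psi''=\psi u''/u$ at some point of $(c,a)$. Hence $\psi''$ and $\psi'$ are bounded, and $\psi=1+O(\Delta)$ on $[c,a]$. There we have
\[
N'''=\psi u''''+2\psi'u'''=u''''(0)+O(\Delta),\qquad N''''=O(1),
\]
and $u''''(0)>0$. Put $P(z)=(z-a)(z-b)(z-c)$. The quotient $\tilde N=N/P$ is a third divided difference of $N$. So it is bounded below by a positive constant and has a bounded derivative on $[c,a]$.

Let $\psi^{(1)}=\psi[b,c]$, $\psi^{(2)}=\psi[a,c]$ and $\psi^{(3)}=\psi[a,b]$. Comparing polar forms shows that $\psi(z)=\sum_j\psi^{(j)}(z-z_j)^2/P'(z_j)$. Assign the number $\delta=\psi(z_j)^2\psi^{(j)}/(n_jP'(z_j))$ to each point at level $z_j$. By \eqref{eq:apolar} this choice is admissible in \eqref{eq:second}. Insert $g''(z_j)=-P'(z_j)\tilde N(z_j)/(\psi u)(z_j)$ and multiply by $(a-b)(b-c)$. We obtain
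\begin{equation}\label{eq:H}
H_2\le\frac\theta mH_1+\frac{1-\theta}lH_3,\qquad\theta=\frac{b-c}\Delta,\quad H_j=\frac{\tilde N(z_j)\,\psi(z_j)^3\,(\psi^{(j)})^2}{u(z_j)}>0 .
\end{equation}
The estimates above give $H_1/H_2\le1+C\Delta(1-\theta)$ and $H_3/H_2\le1+C\Delta\theta$. As $k\ge3$, we may assume $l\ge2$ by reflection. The right side of \eqref{eq:H} is then at most
\[
H_2\Bigl(1-\tfrac12(1-\theta)(1-3C\Delta\theta)\Bigr).
\]
This is less than $H_2$ if $3C\Delta\le1$, a contradiction. Theorem~\ref{Th:main} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{Th:eff}}]
(a) For integer $s$ both $\Eff$ and $R_s(s)$ equal one. Let $1<s<k$ and $(a,c)=(x_{11}^*,x_{12}^*)$. In the notation of the proof of Lemma~\ref{L:T}, $q(a)=KD_1/s$ and $\rho(a)=(s-1)/D_1$, and similarly at $c$. Substituting this in \eqref{eq:T} gives
\begin{equation}\label{eq:R}
\exp\bigl(T(n,a,c)-T(s,a,c)\bigr)=R_n(s),
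\end{equation}
which proves the first inequality. Differentiation shows that
\[
-\log R_n(s)=\int_n^s(x-n)\,\omega_k(x)\dd x,\qquad\omega_k(x)=\frac1{x(x-1)}+\frac1{(p-x)(k-x)} .
\]
In particular, $\max_nR_n(s)$ is attained at $\lfloor s\rfloor$ or $\lceil s\rceil$.

On $(1,k)$ the function $\omega_k$ is convex and symmetric about $p/2$. Hence $\omega_k(m+x)\le\omega_k(1+x)$ for integers $2\le m\le k-2$ and $0<x<1$. This gives $R_m(m+x)\ge R_1(1+x)$ and $R_{m+1}(m+x)\ge R_2(1+x)$. The interval $[k-1,k]$ is the mirror image of $[1,2]$. So the worst value of $s$ can be taken in $[1,2]$. There $R_1$ decreases strictly from one and $R_2$ increases strictly to one. Their maximum is smallest at their unique crossing point, which is $s_k$.

For $k=2$ we get $s_2=3/2$ and $\gamma_2=16/27$. On $(1,2)$, $\omega_k$ decreases in $k$, so $\gamma_k$ increases. As $k\to\infty$, $R_1$ and $R_2$ converge uniformly on $[1,2]$ to $1/s$ and $4(s-1)/s^2$. These cross at $s=4/3$ with the value $3/4$.

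(b) Let $\psi$ be \eqref{eq:psi} for $(\sigma,a,c)=(s,\frac12,-\frac12)$. Take $\beta_0=0$, $\beta_1=1$ and
\[
1/\lambda(t)=\psi(t)+C\,(t^2-\tfrac14)^2 .
\]
For large $C$ this function is positive on $\mathbb R$, and (A1), (A3$'$), (A5) hold. By \eqref{eq:dT} and Lemma~\ref{L:T}, the point $(s,\frac12,-\frac12)$ describes the optimal generalized design. The values $T(\sigma,\frac12,-\frac12)$ do not depend on $C$.

Let $C\to\infty$ along a sequence for which optimal saturated designs converge. By (a), their values $J$ are bounded away from zero. We have $q\le1/\psi$, and $q\to0$ locally uniformly away from $\pm\frac12$. So the limit design has exactly the two levels $\pm\frac12$. Now \eqref{eq:had} and \eqref{eq:R} give $\limsup\Eff^{\,p}\le\max_nR_n(s)$.

(c) The lower bound is (a). For the upper bound we use the coordinate $z$. Put $s=\frac32$ and
\[
\psi(z)=1+L(\tfrac12)(z^2-\tfrac14),\qquad\rho(z)=\psi(z)-\frac{(z+\frac12)^2}{s}-\frac{(z-\frac12)^2}{p-s}.
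\]
Since $L(\frac12)\le\frac12<1/s$, the quadratic $\rho$ is concave. It is positive at $\pm\frac12$, so it defines a parameter $\bs\beta$ for each $k$. The polynomial \eqref{eq:psi} of $(s,\frac12,-\frac12)$ is $\psi$, and all derivatives in \eqref{eq:dT} vanish. So this point describes the optimal generalized design. By Theorem~\ref{Th:main}, $\Eff<1$ for each $k$. It remains to exclude that $\Eff^{\,p}\to1$ along a sequence $k\to\infty$.

The function $\chi=g(\frac12)-g$ does not depend on $k$ and tends to infinity as $|z|\to\infty$. The convexity argument in the proof of Lemma~\ref{L:T} applies on all of $\mathbb R$. It shows that $\chi$ is positive except at $\pm\frac12$, and that $\chi''(\pm\frac12)>0$. For an optimal saturated design with levels $z_i$, formula \eqref{eq:V} gives
\[
\Eff^{\,p}=\exp\Bigl(-\sum_i\chi(z_i)\Bigr)\det(\bs V^\top\bs V),\qquad\operatorname{tr}(\bs V^\top\bs V)=p .
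\]
Both factors are at most one. Suppose that their product tends to one. Then $\sum_i\chi(z_i)\to0$. The eigenvalues $\zeta_j$ of $\bs V^\top\bs V$ satisfy $\sum_j(\zeta_j-1-\log\zeta_j)\to0$, so they tend to one uniformly.

By the form of $\psi-\rho$, there is a unit vector $\bs e$ such that $\bs V\bs e$ has the entries $\vartheta(z_i)$, where $\vartheta(z)=(z+\frac12)/\sqrt{s\psi(z)}$. Therefore $\sum_i\vartheta(z_i)^2\to1$. On the other hand, the $z_i$ approach $\{\pm\frac12\}$ uniformly. Those near $-\frac12$ contribute $O(\sum_i\chi(z_i))\to0$ to this sum. Each one near $\frac12$ contributes $\frac23+o(1)$. So the sum is at most $\frac23+o(1)$ or at least $\frac43-o(1)$, a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Biedermann et~al.(2006)]{BDZ06}
Biedermann, S., Dette, H. and Zhu, W. (2006). Optimal designs for dose-response models with restricted design spaces. \emph{J. Amer. Statist. Assoc.} 101, 747--759.

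\bibitem[Duffin et~al.(1967)]{DPZ67}
Duffin, R.~J., Peterson, E.~L. and Zener, C. (1967). \emph{Geometric Programming}. Wiley.

\bibitem[Ford et~al.(1992)]{FTW92}
Ford, I., Torsney, B. and Wu, C.~F.~J. (1992). The use of a canonical form in the construction of locally optimal designs for non-linear problems. \emph{J. Roy. Statist. Soc. B} 54, 569--583.

\bibitem[Harman and Rosa(2019)]{HR19}
Harman, R. and Rosa, S. (2019). On greedy heuristics for computing $D$-efficient saturated subsets. arXiv:1905.07647.

\bibitem[Horv\'ath and L\'angi(2014)]{HL14}
Horv\'ath, \'A.~G. and L\'angi, Z. (2014). Maximum volume polytopes inscribed in the unit sphere. arXiv:1402.6496.

\bibitem[Kiefer and Wolfowitz(1960)]{KW60}
Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 363--366.

\bibitem[Konstantinou et~al.(2014)]{KBK14}
Konstantinou, M., Biedermann, S. and Kimber, A. (2014). Optimal designs for two-parameter nonlinear models with application to survival models. \emph{Statist. Sinica} 24, 415--428.

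\bibitem[Owen(1956)]{O56}
Owen, D.~B. (1956). Tables for computing bivariate normal probabilities. \emph{Ann. Math. Statist.} 27, 1075--1090.

\bibitem[Radloff and Schwabe(2019a)]{RS19a}
Radloff, M. and Schwabe, R. (2019a). Locally $D$-optimal designs for a wider class of non-linear models on the $k$-dimensional ball. \emph{Statist. Papers} 60. arXiv:1809.08121.

\bibitem[Radloff and Schwabe(2019b)]{RS19b}
Radloff, M. and Schwabe, R. (2019b). Locally $D$-optimal designs for non-linear models on the $k$-dimensional ball. \emph{J. Statist. Plann. Inference} 203. arXiv:1806.00275.

\bibitem[Radloff and Schwabe(2023)]{RS23}
Radloff, M. and Schwabe, R. (2023). $D$-optimal and nearly $D$-optimal exact designs for binary response on the ball. \emph{Statist. Papers} 64. arXiv:2301.02859.

\bibitem[Singh and Xie(2018)]{SX18}
Singh, M. and Xie, W. (2018). Approximation algorithms for $D$-optimal design. arXiv:1802.08372.
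\end{thebibliography}

\end{document}
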